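# Mixing times and standard errors of the Bayesian lasso for every data set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the linear model with the Bayesian lasso prior of Park and Casella. Khare and Hobert proved that the associated Gibbs sampler is geometrically ergodic, so that its averages obey a central limit theorem. We determine the worst-case variance in that theorem, and the warm-start mixing time, for *every* design, response and penalty, up to a squared logarithm. Both are of order $1+\kappa+p/n$, where $\kappa$ is the largest eigenvalue of an explicitly rescaled posterior covariance matrix. We prove the corresponding formula for all data augmentation algorithms built from log-concave scale mixtures of normals. For this whole class, the lag-one autocorrelations of linear functions therefore control the Monte Carlo error of all functions with more than two moments. One logarithm is necessary. The geometric rate obeys no such formula, and can overstate the required run length by a factor of $\sqrt n$.

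**MSC 2020 subject classifications:** Primary 60J05; secondary 62F15, 65C05.

**Keywords and phrases:** Asymptotic variance, Bayesian lasso, data augmentation, fraction of missing information, needle decomposition.

## 1. Introduction

Consider a response $y\in\mathbb R^n$ and an $n\times p$ design matrix $X$. The Bayesian lasso of Park and Casella [16] is the model

$$y\mid\beta,\sigma^2\sim \mathcal N_n(X\beta,\sigma^2I_n),\qquad \beta_j\mid\sigma^2,\tau^2\overset{ind}{\sim}\mathcal N(0,\sigma^2\tau_j^2),$$

$$\tau_j^2\overset{iid}{\sim}\text{Exponential}(\lambda^2/2),\qquad \sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi),$$

with $\lambda>0$ and $\alpha,\xi\ge0$. We assume that $y\neq0$ or $\xi>0$, so that the posterior $\Pi$ is proper. The *three-step sampler* of [16] draws $\sigma^2$, $\tau^2$ and $\beta$ in turn from their full conditionals. The *two-step sampler* of Rajaratnam et al. [19] alternates between $\tau^2$ and $(\beta,\sigma^2)$.

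Let $K$ be the transition kernel. For the three-step sampler with $n\ge3$, Khare and Hobert [8] proved that

$$\|K^k(z,\cdot)-\Pi\|_{\rm TV}\le M(z)\gamma^k \tag{1.1}$$

for some finite function $M$ and some $\gamma<1$. Their purpose was to justify standard errors: if $g$ has more than two posterior moments, its average over $k$ iterations is asymptotically normal with variance $\phi^2(g)/k$. The size of $\phi^2(g)$, and hence the run length that a given data set requires, was left open.

We use two measures of run length. Expectations and norms refer to $\Pi$ unless stated otherwise, and $c,C$ denote positive universal constants. Put

$$t_{\rm var}=\sup_g\frac{\phi^2(g)}{\|g-Eg\|_4^2},\qquad t_{\rm mix}=\min\Big\{k:\ \|\nu K^k-\Pi\|_{\rm TV}\le\tfrac14\ \text{ for all distributions }\nu\le2\Pi\Big\}.$$

**Proposition 1.** *Let $n\ge3$, and let $p,X,y,\lambda$ be arbitrary. Put $\theta=\lambda\beta/\sigma$, and let $\kappa$ be the largest eigenvalue of the matrix with entries*

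$$\frac{\operatorname{Cov}(\theta_i,\theta_j)}{\sqrt{E|\theta_i|\,E|\theta_j|}}.$$

*Let $T=1+\kappa+p/(n+2\alpha)$ for the three-step sampler, and $T=1+\kappa$ for the two-step sampler. Then both $t_{\rm var}$ and $t_{\rm mix}$ lie between $cT$ and $CT\log^2(2pT)$.*

This is a special case of Proposition 2, which also covers every data augmentation algorithm built from log-concave normal scale mixtures. The appendix shows that a logarithm cannot be avoided. It also gives data with $p=3$ and $T\le C$ for which the two-step sampler has $\gamma\ge1-C/\sqrt n$ in (1.1).

Rajaratnam and Sparks [18] showed that the rate bound of [8] approaches one exponentially fast in high dimensions. They also found the slow movement of $\sigma^2$ that produces our term $p/(n+2\alpha)$. For the two-step sampler with polynomially bounded data and a proper prior, Lee and Zhang [13] proved $t_{\rm mix}=O(p^2(p\log p+n\log n)^2)$. Cui and Qin [7] obtained polynomial bounds for other log-concave likelihoods. These upper bounds do not identify the mixing time of an individual data set. Even the crude estimate $T\le C(n+2\alpha+p)$ of Section 2 makes the bound in Proposition 1 nearly linear in $n+p$.

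The largest lag-one autocorrelation of a linear function, also called the Bayesian fraction of missing information, has long been used to assess data augmentation [14, 21]. In general it gives only a lower bound on the run length. Proposition 2 shows that, for our class, it gives an upper bound as well.

We use the Kannan–Lovász–Simonovits (KLS) theorem in the form given by Bizeul, Klartag and Lehec [4], whose proof builds on a criterion of Song and Zhang. It does not apply directly, because the steps of the sampler shrink near each hyperplane $\{\theta_j=0\}$, and in high dimensions a typical state may lie near many of them. The two new ingredients are a trace inequality for these hyperplanes (Proposition 3) and a dimension-free bound on the mean step size (Proposition 5).

## 2. The Markov chains

Let $x\in\mathbb R^d$, and let $\theta_j=a_j^Tx-b_j$ with $a_j\ne0$, for $1\le j\le p$. Let $G_j$ be a probability measure on $(0,\infty)$ such that the function $\psi_j$ defined by

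$$e^{-\psi_j(z)}=\int e^{-sz^2/2}\,G_j(ds)$$

is convex. We consider the distribution

$$\Pi(dx,ds)\propto e^{-U(x)}\prod_{j=1}^pe^{-s_j\theta_j^2/2}\,G_j(ds_j)\,dx \tag{2.1}$$

in two cases.

**(M)** $U$ is a convex polynomial of degree at most two, and $\Pi$ is proper. This includes the Pólya–Gamma sampler [17] with a normal, flat or Laplace prior. With a known scale parameter, it also includes quantile regression [11], the fused lasso and elastic net [12], and bridge priors with exponent in $[1,2]$.

**(L)** The Bayesian lasso with $n\ge3$. Here $\rho=1/\sigma$, $x=(\theta,\rho)$, $s_j=1/(\lambda^2\tau_j^2)$ and $\psi_j(z)=|z|$. With $N=n+2\alpha$,

$$U(x)=\tfrac12|\rho y-X\theta/\lambda|^2+\xi\rho^2-(N-1)\log\rho,\qquad\rho>0.$$

This change of variables appears in [13, 16].

In both cases the marginal law $\mu$ of $x$ is log-concave. The two-step sampler draws $s$ given $x$, and then $x$ given $s$. In case (L) we also consider the three-step sampler. Define

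$$\omega_j(z)=\frac{\psi_j'(z)}z,\quad m_j=E|\theta_j|,\quad w_j=\omega_j(m_j),\quad S_{ij}=\sqrt{w_iw_j}\operatorname{Cov}(\theta_i,\theta_j),$$

and let $\kappa$ be the largest eigenvalue of $S$. Let $\Delta=p/N$ for the three-step sampler and $\Delta=0$ otherwise. Put

$$T=1+\Delta+\kappa,\qquad T_*=1+\Delta+\kappa\log^2(2+\operatorname{tr}S).$$

**Proposition 2.** *The following hold for each of these samplers.*

*(a) For $2<q\le\infty$, $g\in L^q(\Pi)$ and $k\ge0$,*

$$\|K^kg-Eg\|_2\le C\exp\{-c(1-2/q)(k/T_*)^{1/3}\}\,\|g\|_q,$$

$$\phi^2(g)\le C(1-2/q)^{-3}\,T_*\,\|g-Eg\|_2\,\|g-Eg\|_q.$$

*(b) Both $t_{\rm var}$ and $t_{\rm mix}$ lie between $cT$ and $CT_*$.*

*(c) For the two-step sampler, let $\gamma_1$ be the largest stationary lag-one autocorrelation of a linear function of $x$. Then $cT\le(1-\gamma_1)^{-1}\le Ct_{\rm mix}$.*

Proposition 1 follows, since $w_j=1/m_j$ in case (L) and $2+\operatorname{tr}S\le2pT$. The rest of this section collects elementary facts.

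**Log-concave variables.** If $\theta$ is a log-concave real variable with standard deviation $\varsigma>0$, then $\|\theta\|_4\le CE|\theta|$, and its density at $z$ is at most $C\varsigma^{-1}e^{-c|z-E\theta|/\varsigma}$; see [5]. In case (L) this gives $\kappa\le\operatorname{tr}S\le C\sum_jm_j$. Rescaling $x$ in the normalizing integral and differentiating gives $E[|\rho y-X\theta/\lambda|^2+2\xi\rho^2]+\sum_jm_j=N+p$. Hence $T\le C(N+p)$.

**The law of $s$ given $x$.** The $s_j$ are conditionally independent, with laws $e^{\psi_j(\theta_j)-s\theta_j^2/2}G_j(ds)$ that decrease stochastically in $|\theta_j|$. For $\theta_j\neq0$,

$$E[s_j\mid x]=\omega_j(\theta_j),\qquad\theta_j^2\operatorname{Var}(s_j\mid x)=\omega_j(\theta_j)-\psi_j''(\theta_j).$$

On $(0,\infty)$, the function $\omega_j$ is thus nonincreasing, while $z\omega_j(z)$ is nondecreasing by convexity. For $z,m>0$ it follows that

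$$\omega_j(z)\le(1+m/z)\,\omega_j(m),\qquad \frac1{\omega_j(z)}\le\frac{1+z/m}{\omega_j(m)}. \tag{2.2}$$

Given $x$, the scores $\zeta_j=\psi_j'(\theta_j)-s_j\theta_j$ are independent and centered, and

$$E[\zeta_j^2\mid x]\le\omega_j(\theta_j),\qquad E[|\zeta_j|\mid x]\le2|\psi_j'(\theta_j)|. \tag{2.3}$$

**The law of $x$ given $s$.** Let $A_0$ be the Hessian of the quadratic part of $U$, and put $A(s)=A_0+\sum_js_ja_ja_j^T$. This matrix is positive definite, and

$$\tfrac13A(s)^{-1}\preceq\operatorname{Cov}(x\mid s)\preceq A(s)^{-1}. \tag{2.4}$$

In case (M) the upper bound is an equality. In case (L), given $s$, the variable $\rho$ is a multiple of a $\chi_N$ variable, and $\theta$ is a linear function of $\rho$ plus an independent normal vector. Replacing $\chi_N$ by a standard normal variable would give covariance $A(s)^{-1}$. So (2.4) follows from

$$\tfrac13\le\operatorname{Var}\chi_N\le1\qquad(N\ge3). \tag{2.5}$$

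These are the Cramér–Rao and Brascamp–Lieb bounds. Indeed, the negative log density of $\chi_N$ has second derivative $1+(N-1)/z^2\ge1$, with mean $1+(N-1)/(N-2)\le3$.

**Projections.** Each update is a conditional expectation, hence an orthogonal projection in $L^2(\Pi)$; see [6] for this view of Gibbs samplers. Thus $K=Q_b\cdots Q_1$ with $b\in\{2,3\}$. Put

$$\mathcal E(f)=\sum_{i=1}^b\|f-Q_if\|_2^2 .$$

Pythagoras' theorem gives

$$\|Q_ig-f\|_2^2\le\|g-f\|_2^2+\|f-Q_if\|_2^2,\quad\text{and hence}\quad\|K^kf-f\|_2^2\le k\,\mathcal E(f). \tag{2.6}$$

Let $f_0=f$ and $f_i=Q_if_{i-1}$. Then $\sum_i\|f_i-f_{i-1}\|_2^2=\|f\|_2^2-\|Kf\|_2^2$, and $\|f-Q_if\|_2\le\|f-f_i\|_2$. By the Cauchy–Schwarz inequality,

$$\mathcal E(f)\le6\big(\|f\|_2^2-\|Kf\|_2^2\big). \tag{2.7}$$

The same inequality holds for the adjoint $K^*$.

## 3. Proof of the two-sided bounds

We use two results from convex geometry.

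**KLS theorem** [4, Theorem 1.1]. There is a universal $C_0$ such that $\operatorname{Var}f\le C_0E|\nabla f|^2$ under every log-concave distribution with identity covariance. By the Gromov–Milman theorem, every centered 1-Lipschitz function $H$ then satisfies $P(|H|>r)\le Ce^{-cr}$.

**Needle decomposition** [9, Theorems 1.2 and 1.5]. Let $\mu$ be a log-concave distribution with a smooth positive density, and let $g$ be bounded with $\int g\,d\mu=0$. Then $\mu$ is a mixture of measures $\mu_I$ on disjoint sets $I$, with $\int g\,d\mu_I=0$. Each $I$ is a point, or an interval of a line on which $\mu_I$ has a log-concave density. There is a single 1-Lipschitz function $H$ that is an arclength parameter on every $I$. (For $d=1$ this is trivial.)

The reference [4] is a recent preprint. Using Klartag's published bound $C_0\le C\log(2d)$ [10] instead replaces $S$ by $C\log(2d)S$ in $T_*$, and changes nothing else.

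### 3.1. Trace inequality

Combining needles with the concentration of $H$ is an idea of Klartag [9]. Zhang [22] has used it to study hit-and-run.

**Proposition 3.** *Let $x$ have a smooth positive log-concave density and identity covariance. Let $\theta=a^Tx-b$ with $a\ne0$, and put $m=E|\theta|$. Let $0<\delta\le1/8$ and $\Lambda=\log(1/\delta)$. Then*

$$P(|\theta|<\delta m)\le C\delta|a|/m, \tag{3.1}$$

*and every bounded $C^1$ function $F\ge0$ satisfies*

$$E\Big[F\,\Big(1+\frac m{|\theta|}\Big)\mathbf 1\{|\theta|\ge\delta m\}\Big]\le C\Lambda^2E\big[F+|\nabla F|\big]+C\delta\|F\|_\infty. \tag{3.2}$$

*Proof.* The standard deviation of $\theta$ is $|a|\le Cm$. On $[-m/4,m/4]$ its density is at most $C|a|/m^2$. If $|a|\ge m/4$, this follows from the bound $C/|a|$. Otherwise $|E\theta|\ge m-|a|\ge3m/4$, and it follows from the bound $C|a|^{-1}e^{-cm/|a|}$. This proves (3.1).

By the Paley–Zygmund and Markov inequalities, after changing the sign of $\theta$ if necessary, $P(m/2\le\theta\le C_1m)\ge c$ for a universal $C_1$. Define

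$$g_0(z)=\frac m{|z|}\mathbf 1\{\delta m\le|z|\le m/4\},\qquad g_1(z)=B\,\mathbf 1\{m/2\le z\le C_1m\},$$

where $B$ is chosen so that $Eg_0(\theta)=Eg_1(\theta)$. The density bound gives $B\le C\Lambda$. Hence both functions are bounded by $C/\delta$ and have Lebesgue integral at most $Cm\Lambda$.

Apply the needle decomposition to $g_0(\theta)-g_1(\theta)$, center $H$, and fix $r>0$. Only needles with $\int g_0\,d\mu_I=\int g_1\,d\mu_I>0$ matter. On such a needle $\theta$ is a nonconstant affine function of $H$.

Suppose first that $|d\theta/dH|<m/(8r)$. The supports of $g_0$ and $g_1$ are $m/4$ apart, so the values of $H$ on the two corresponding parts of the needle differ by more than $2r$. Thus $|H|>r$ throughout one of these parts. Since the two integrals agree,

$$\int Fg_0\,d\mu_I\le C\delta^{-1}\|F\|_\infty\,\mu_I(|H|>r).$$

Suppose next that $|d\theta/dH|\ge m/(8r)$. Parametrize the needle by $\theta$, let $q$ be the density of $\mu_I$, and put $J(z)=\int_{-\infty}^z(g_0-g_1)q$. Then

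$$0\le J(z)\le\min\Big\{\int_{-\infty}^zg_0q,\ \int_z^\infty g_1q\Big\}.$$

Since $q$ is unimodal, it is at most $q(z)$ on one side of $z$. Hence $J\le Cm\Lambda q$, and integration by parts gives

$$\int F(g_0-g_1)\,d\mu_I=-\int\frac{dF}{d\theta}\,J\,d\theta\le C\Lambda r\int|\nabla F|\,d\mu_I.$$

Integrating over the needles, we obtain

$$E[Fg_0(\theta)]\le C\Lambda\,EF+C\Lambda r\,E|\nabla F|+C\delta^{-1}e^{-cr}\|F\|_\infty .$$

Take $r=2\Lambda/c$. The left side of (3.2) is at most $5EF+E[Fg_0(\theta)]$, which completes the proof. $\square$

### 3.2. Weighted Poincaré inequality

We apply Proposition 3 to the components of a vector field whose derivative is controlled by Bochner's formula. This is what allows a sum over all $p$ hyperplanes without a factor of $p$. The duality method is standard; Barthe and Klartag [3] use it together with normal mixtures.

Terms containing $R_0$ below are present only in case (L), where $z_\rho$ denotes the $\rho$-component of $z$.

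**Proposition 4.** *Let $h$ be a locally Lipschitz function of $x$ with $|h|\le1$. Let $R$ take values in $[0,1]$, and let $R_0\ge0$ be bounded. Suppose that for almost every $x$, all $z\in\mathbb R^d$ and all $J\subset\{1,\dots,p\}$,*

$$|z^T\nabla h|\le R\Big(\sum_{j\notin J}\omega_j(\theta_j)(a_j^Tz)^2\Big)^{1/2}+2\sum_{j\in J}|\psi_j'(\theta_j)||a_j^Tz|+R_0\frac{|z_\rho|}\rho. \tag{3.3}$$

*Then, for $0<\epsilon\le1$,*

$$\operatorname{Var}h\le C\kappa\log^2\Big(\frac{2+\operatorname{tr}S}\epsilon\Big)ER^2+\frac CNER_0^2+\epsilon. \tag{3.4}$$

*Proof.* We first reduce to the case where $\mu$ has density proportional to $e^{-V}$, with $V$ smooth and convex on $\mathbb R^d$, and where in case (L)

$$z^T\nabla^2Vz\ge(N-1)z_\rho^2/\rho^2\quad\text{wherever }R_0\ne0. \tag{3.5}$$

Throughout this reduction the $\psi_j$ in (3.3) stay fixed, and $m_j$ and $S$ are computed under the approximating measure.

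In case (M), convolve the potential of $\mu$ with a symmetric mollifier. This can only increase it.

In case (L), first replace $\rho$ by $\max(\rho,\eta)$ in $h$ and $R$, and set $R_0=0$ for $\rho\le\eta$. This preserves (3.3). Replace $-\log\rho$ by a smooth convex function on $\mathbb R$ that agrees with it on $[1/l,\infty)$, where $l>\max(1,1/\eta)$. Such a function is at least $\log l$ to the left of $1/l$. Mollify the rest of the potential, which is finite, convex and coercive on $\mathbb R^d$.

In both cases, dominated convergence shows that the approximating measures converge to $\mu$ in total variation and in their moments. So (3.4) passes to the limit, after which we let $\eta\to0$.

After an affine change of variables, $x$ has identity covariance. Then

$$\sum_jw_ja_ja_j^T\preceq\kappa I,\qquad\sum_jw_j|a_j|^2=\operatorname{tr}S. \tag{3.6}$$

Let $Lf=\operatorname{tr}\nabla^2f-\nabla V\cdot\nabla f$, and put

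$$u=\int_0^{C_0}e^{tL}(h-Eh)\,dt,\qquad v=\nabla u,\qquad\mathcal V=\operatorname{Var}h.$$

Then $-Lu=h-e^{C_0L}h$, and $v$ is $C^1$ by elliptic regularity. By (3.3), $\nabla h$ grows at most linearly, so we may integrate by parts. We obtain

$$\mathcal V\le2E[v^T\nabla h],\qquad|v|\le C,\qquad E\big[|v|^2+\|\nabla^2u\|_{\rm HS}^2+v^T\nabla^2Vv\big]\le C\mathcal V. \tag{3.7}$$

The first bound holds because $\operatorname{Cov}(h,e^{C_0L}h)\le\mathcal V/e$ by the KLS theorem. The second follows from $|\nabla e^{tL}h|\le(2t)^{-1/2}$, which is valid for convex $V$ [2, Section 4.7]. For the third, $E|v|^2=-E[uLu]\le C_0\mathcal V$, and Bochner's formula bounds the other two terms by $E(Lu)^2\le\mathcal V$.

Now apply (3.3) with $z=v(x)$ and $J=\{j:|\theta_j|<\delta m_j\}$. We bound its three terms in turn.

Put $F_j=(a_j^Tv)^2$. Then $\|F_j\|_\infty\le C|a_j|^2$ and $|\nabla F_j|\le(a_j^Tv)^2+|\nabla^2u\,a_j|^2$. By (2.2), (3.2), (3.6) and (3.7),

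$$
\begin{aligned}
E\sum_{j\notin J}\omega_j(\theta_j)F_j&\le C\Lambda^2\sum_jw_jE\big[(a_j^Tv)^2+|\nabla^2u\,a_j|^2\big]+C\delta\operatorname{tr}S\\
&\le C\kappa\Lambda^2\mathcal V+C\delta\operatorname{tr}S.
\end{aligned}
$$

For $j\in J$ we have $|\psi_j'(\theta_j)|\le m_jw_j$. So (3.1) gives

$$E\sum_{j\in J}|\psi_j'(\theta_j)||a_j^Tv|\le C\sum_jm_jw_j|a_j|\,\frac{\delta|a_j|}{m_j}=C\delta\operatorname{tr}S.$$

By (3.5) and (3.7), the last term has mean at most $C(\mathcal V\,ER_0^2/N)^{1/2}$.

Insert these bounds in the first inequality of (3.7), and use the Cauchy–Schwarz inequality and $R\le1$. When $\delta\operatorname{tr}S\le1$, this yields

$$\mathcal V\le C\mathcal V^{1/2}\big(\kappa\Lambda^2ER^2+N^{-1}ER_0^2\big)^{1/2}+C(\delta\operatorname{tr}S)^{1/2}.$$

Young's inequality and the choice $\delta=c\epsilon^2/(2+\operatorname{tr}S)$ give (3.4). $\square$

### 3.3. Upper bounds

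Let $f$ be a function of $(x,s)$ with $|f|\le1$. We use the updates of the sampler to smooth it.

For the two-step sampler, put $F=E[f\mid s]$. For the three-step sampler, put $F_0=E[f\mid\beta,\tau^2]$ and $F=E[F_0\mid\tau^2,\sigma^2]$, regarded as a function of $(s,\rho)$. In both cases let

$$h=E[F\mid x],\qquad R^2=\operatorname{Var}(F\mid x).$$

By (2.6), each of $F_0,F,h$ is within $\mathcal E(f)^{1/2}$ of $f$ in $L^2$. In particular, $ER^2=\|F-h\|_2^2\le4\mathcal E(f)$.

Off the hyperplanes $\{\theta_j=0\}$, differentiation under the integral gives

$$z^T\nabla h=E\Big[F\sum_j\zeta_ja_j^Tz\Bigm|x\Big]+z_\rho E[\partial_\rho F\mid x],$$

where the last term occurs only for the three-step sampler. By (2.3), the first term is bounded by the first two terms of (3.3).

For the last term, recall that given $(\tau^2,\sigma^2)$ the vector $\beta$ is normal, with mean free of $\sigma$ and covariance proportional to $\sigma^2$. Its score for $\log\rho$ is distributed as $p-\chi_p^2$. Hence $|\rho\,\partial_\rho F|^2\le2p\operatorname{Var}(F_0\mid\tau^2,\sigma^2)$, and (3.3) holds with

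$$R_0^2=2p\,E\big[\operatorname{Var}(F_0\mid\tau^2,\sigma^2)\bigm|x\big],\qquad ER_0^2\le8p\,\mathcal E(f).$$

For the two-step sampler, take $R_0=0$.

The function $h$ is continuous by Scheffé's lemma. Its gradient is locally bounded, so it is locally Lipschitz. Since $\operatorname{Var}f\le2\operatorname{Var}h+2\mathcal E(f)$, Proposition 4 with $\epsilon=e^{-t}/2$ gives

$$\operatorname{Var}f\le CT_*(1+t)^2\,\mathcal E(f)+e^{-t}\qquad(t\ge0). \tag{3.8}$$

This is a weak Poincaré inequality, and we iterate it in the usual way [1, 20]. Let $V_k=\operatorname{Var}K^kf$. By (2.7) and (3.8),

$$V_k\le CT_*(1+t)^2(V_k-V_{k+1})+e^{-t}.$$

Hence $V_k\le e^{-t}+\exp\{-ck/(T_*(1+t)^2)\}$. The choice $t=(k/T_*)^{1/3}$ proves the first inequality of Proposition 2(a) for $q=\infty$. Riesz–Thorin interpolation with the trivial bound at $q=2$ gives it for all $q$.

The same proof applies to $K^*$. Taking $g=d\nu/d\Pi$ then gives $t_{\rm mix}\le CT_*$.

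For centered $g\in L^q$, the series $u=\sum_{k\ge0}K^kg$ converges in $L^2$, and $\|u\|_2\le C(1-2/q)^{-3}T_*\|g\|_q$. It solves $u-Ku=g$. The central limit theorem therefore holds [15, Chapter 17], with

$$\phi^2(g)=\|u\|_2^2-\|Ku\|_2^2\le2\|g\|_2\|u\|_2. \tag{3.9}$$

This completes the proof of (a), and of the upper bounds in (b).

### 3.4. Mean step size

The obvious estimate $\operatorname{Var}(\sum_jc_j\theta_j\mid s)\le\sum_jc_j^2/s_j$ is too weak for a matching lower bound. For the lasso it leads to weights $1+m_j$, whereas we need $m_j$, which can be arbitrarily small.

**Proposition 5.** *For all real $c_1,\dots,c_p$,*

$$E\operatorname{Var}\Big(\sum_jc_j\theta_j\Bigm|s\Big)\le C\sum_j\frac{c_j^2}{w_j}.$$

*Proof.* Put $a=\sum_jc_ja_j$, $Y=a^TA(s)^{-1}a$ and $Y_j=a_j^TA(s)^{-1}a$. By (2.4), $EY$ is finite, and it suffices to bound it. We have

$$Y=\sum_jc_jY_j,\qquad Y\ge\sum_js_jY_j^2. \tag{3.10}$$

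By the Sherman–Morrison formula, there is an $e_j\ge0$, not depending on $s_j$, such that $a_j^TA(s)^{-1}a_j=1/(s_j+e_j)$ and $(s_j+e_j)Y_j$ does not depend on $s_j$. Let $E_j$ denote expectation over $s_j$, given $x$ and the other coordinates of $s$. Then

$$(E_jY_j)^2=r_j\,E_j[s_jY_j^2],\qquad\text{where}\quad r_j=\frac{\big(E_j[1/(s_j+e_j)]\big)^2}{E_j[s_j/(s_j+e_j)^2]}.$$

By (3.10) and the Cauchy–Schwarz inequality, $EY\le(\sum_jc_j^2Er_j)^{1/2}(EY)^{1/2}$. It remains to show that $Er_j\le C/w_j$.

Drop the index $j$, except in $E_j$ and $a_j$. Put $\ell=e_j^{-1/2}\in(0,\infty]$, and define $z_*>0$ by $z_*\psi'(z_*)=1$. Since $\psi(0)=0$, convexity gives $0\le\psi\le1$ on $[0,z_*]$. Let $\eta=\min(2\ell,z_*)$. We claim that

$$r\le\frac3{\omega(|\theta|+\eta)}. \tag{3.11}$$

Suppose that $|\theta|+2\ell\le z_*$, and put $z=(\theta^2+4\ell^2)^{1/2}\le|\theta|+\eta$. Then

$$r=\frac{\big(E_j[1/(1+s\ell^2)]\big)^2}{E_j[s/(1+s\ell^2)^2]}\le\frac1{E_j[se^{-2s\ell^2}]}=\frac{e^{\psi(z)-\psi(\theta)}}{\omega(z)}\le\frac3{\omega(z)}.$$

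Otherwise, put $z=\max(|\theta|,z_*)\le|\theta|+\eta$. By the Cauchy–Schwarz inequality, stochastic monotonicity and convexity,

$$r\le E_j[1/s]\le\int_z^\infty t\,e^{\psi(z)-\psi(t)}dt\le\frac z{\psi'(z)}+\frac1{\psi'(z)^2}\le\frac2{\omega(z)}.$$

This proves (3.11).

Next,

$$e^{-1}\le e^{-\psi(z_*)}\le G\big((0,4/z_*^2]\big)+e^{-2}.$$

By stochastic monotonicity, the event $\{s\le4/z_*^2\}$ has probability at least $e^{-1}-e^{-2}$ under $E_j$. On this event $1/(s+\ell^{-2})\ge\eta^2/8$. Hence, by (2.4),

$$E\eta^2\le CE[a_j^TA^{-1}a_j]\le C\operatorname{Var}\theta\le Cm^2.$$

Finally, (3.11) and (2.2) give $Er\le3\big(1+E[|\theta|+\eta]/m\big)/\omega(m)\le C/w$. $\square$

### 3.5. Lower bounds

Let $f$ be an affine function of $x$ with mean zero and variance one. We claim that

$$\min(t_{\rm var},t_{\rm mix})\ge c/\mathcal E(f). \tag{3.12}$$

Let $u_0=\sum_{k\ge0}K^kf$ and $u_i=Q_iu_{i-1}$. Then $f=\sum_i(I-Q_i)u_{i-1}$, and (3.9) gives

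$$1=\sum_i\big\langle(I-Q_i)u_{i-1},(I-Q_i)f\big\rangle\le\phi(f)\,\mathcal E(f)^{1/2}.$$

Since $f$ has a log-concave law, $\|f\|_4\le C$. This proves the claim for $t_{\rm var}$.

For $t_{\rm mix}$, let $B$ be the event that $f$ exceeds its median, and let $(Z_k)$ be the stationary chain. By (2.6),

$$E\big(f(Z_k)-f(Z_0)\big)^2=2\langle f,f-K^kf\rangle\le2\sqrt{k\mathcal E(f)}.$$

The density of $f$ is at most $C$, so for every $\eta>0$,

$$P(Z_0\in B,\ Z_k\notin B)\le C\eta+2\eta^{-2}\sqrt{k\mathcal E(f)}.$$

For a suitable universal $\eta$, this is less than $1/8$ whenever $k\le c/\mathcal E(f)$. The distribution $\nu=\Pi(\cdot\mid B)\le2\Pi$ then has $\nu K^k(B)>3/4$, while $\Pi(B)=1/2$. This proves (3.12).

It remains to find an affine $f$ with $\operatorname{Var}f/\mathcal E(f)\ge cT$. We treat the three terms of $T$ separately.

- Every nonconstant $f$ has ratio at least $1/3$.
- Let $e$ be a unit eigenvector of $S$ for $\kappa$, and put $f=\sum_j\sqrt{w_j}\,e_j\theta_j$. Then $\operatorname{Var}f=\kappa$. The update of $s$ fixes $f$, and every other update conditions on $s$. So $\mathcal E(f)\le2E\operatorname{Var}(f\mid s)\le C$, by Proposition 5.
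- For the three-step sampler, take $f=\rho$. Given $(\beta,\tau^2)$, it is a multiple of a $\chi_{N+p}$ variable, so $\mathcal E(\rho)\le E\rho^2/(N+p)$ by (2.5). Also $\operatorname{Var}\rho\ge E\operatorname{Var}(\rho\mid s)\ge E\rho^2/(3N)$. The ratio is at least $p/(3N)$.

This proves the lower bounds in (b). For the two-step sampler, the lag-one autocorrelation of $f(x)$ is $1-\mathcal E(f)/\operatorname{Var}f$. So the first two items and (3.12) also prove (c). The proof of Proposition 2 is complete. $\square$

## 4. Discussion

The run length of the Bayesian lasso is determined, up to a squared logarithm, by first and second posterior moments, which the sampler itself estimates consistently. The formula also separates the two causes of slow convergence. Drawing $\beta$ and $\sigma^2$ together removes the term $p/N$ and leaves $\kappa$ unchanged. When $\kappa\log^2(2+\operatorname{tr}S)\le1+\Delta$, our bounds agree up to universal constants.

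The results have limits. We have not computed the constants, and we do not know whether the squared logarithm can be replaced by the single logarithm that the appendix shows to be necessary. The mixing bounds assume a warm start, although the asymptotic variance does not depend on the start. Finally, log-concavity is used throughout, so priors such as the horseshoe are not covered.

## 5. Appendix

One family of data sets shows both that a logarithm is needed and that $T$ does not determine the geometric rate.

**Proposition 6.** *There is a universal $c_0>0$ with the following property. For all sufficiently large integers $D$ and all integers $1\le l\le c_0e^D$, there are data with $p=3l$, $n=2lD^2$, $\lambda=1$ and $\alpha=\xi=0$ such that $T\le C$ for both samplers, and:*

*(a) If $l=\lfloor c_0e^D\rfloor$, then $t_{\rm var}\ge c\log p$ for both samplers.*

*(b) If $l=1$, then $t_{\rm var},t_{\rm mix}\le C$ for both samplers, but the norm of $K^k$ on centered functions in $L^2(\Pi)$ is at least $1/2$ for $k\le c\sqrt n$. For the two-step sampler, (1.1) forces $\gamma\ge1-C/\sqrt n$.*

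*Proof.* Label the coefficients $\beta_{i0},\beta_{i+},\beta_{i-}$, for $1\le i\le l$. For each $i$, take two observations equal to 1, with means $\beta_{i\pm}\pm D\beta_{i0}$. All other observations are zero and have zero covariates.

Put $\varepsilon_{i\pm}=\theta_{i\pm}\pm D\theta_{i0}-\rho$. Let $\mu_0$ be the law under which

$$\rho\sim\text{Gamma}(n,2l),\qquad\theta_{i0}\sim\text{Laplace}(1),\qquad\varepsilon_{i\pm}\sim\mathcal N(-1,1)$$

are independent. Under $\mu_0$, the variable $\rho$ has mean $D^2$ and variance $D^2/(2l)$. Writing $|z|=z+2\max(-z,0)$ in the posterior density shows that

$$\frac{d\mu}{d\mu_0}\propto\exp\Big\{-2\sum_{i,\pm}\max(-\theta_{i\pm},0)\Big\}.$$

We have $\mu_0(\theta_{i\pm}\le2D\mid\rho)\le Ce^{-\rho/D}$ and $E_{\mu_0}e^{-\rho/D}\le Ce^{-D}$. For small $c_0$, therefore,

$$\mu_0\big(\min_{i,\pm}\theta_{i\pm}\le2D\big)\le Cle^{-D}\le\tfrac12. \tag{5.1}$$

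Hence $\mu\le2\mu_0$, and $\mu\ge\mu_0$ on the set where all $\theta_{i\pm}\ge0$. The first inequality gives $E|\theta_{i0}|\ge c$, $E|\theta_{i\pm}|\ge cD^2$, and

$$\operatorname{Var}\Big(\sum_jc_j\theta_j\Big)\le2\operatorname{Var}_{\mu_0}\Big(\sum_jc_j\theta_j\Big)\le C\sum_ic_{i0}^2+CD^2\sum_{i,\pm}c_{i\pm}^2.$$

Thus $\kappa\le C$ and $T\le C$.

Let $f=\max_i\varphi(\theta_{i+})$, where $\varphi$ equals 1 on $(-\infty,D]$, equals 0 on $[2D,\infty)$, and is linear in between. By (5.1), $\mu(f=0)\ge1/2$.

Under $\mu_0$, the event $|\rho-D^2|\le D$ has probability at least $1/2$. Given such a $\rho$, the blocks are independent. Block $i$ satisfies $|\varepsilon_{i\pm}|\le1$ and $0\le\theta_{i+}\le D$ with probability at least $ce^{-D}$, and then $\theta_{i-}>0$. With probability at least $1/2$, all other blocks have $\theta_{i'\pm}>2D$. The combined events are disjoint for different $i$. So $\mu(f=1)\ge cle^{-D}$, and $\operatorname{Var}f\ge cle^{-D}$.

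The potential of $x$ given $s$ has Hessian at least $A(s)$, and $E[1/s_j\mid x]=|\theta_j|+1$. Almost everywhere, at most one partial derivative of $f$ is nonzero. The Brascamp–Lieb inequality and (5.1) now give

$$\mathcal E(f)\le2E\operatorname{Var}(f\mid s)\le2E\sum_j(|\theta_j|+1)(\partial_jf)^2\le\frac{Cle^{-D}}D\le\frac CD\operatorname{Var}f. \tag{5.2}$$

In case (a), $0\le f\le1$ and $\operatorname{Var}f\ge c$. The first argument of Section 3.5 gives $\phi^2(f)\ge(\operatorname{Var}f)^2/\mathcal E(f)\ge cD\ge c\log p$.

In case (b), the upper bounds follow from Proposition 1, and the bound on the norm follows from (2.6) and (5.2). For the two-step sampler, the $x$-chain is reversible, and its spectral gap is at most $C/D$ by (5.2). Suppose that (1.1) holds. It then holds for the $x$-chain, with some finite function $M(x)$. Every bounded centered $g$ supported on a sublevel set of $M$ satisfies $\langle g,K^{2k}g\rangle=O(\gamma^{2k})$, so its spectral measure lies in $[-\gamma,\gamma]$. Such functions are dense among the centered functions in $L^2(\mu)$. Hence $1-\gamma\le C/D$. $\square$

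## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2026). Weak Poincaré inequalities for Markov chains: theory and applications. *Annals of Applied Probability* **36**.

[2] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[3] Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bulletin of the Hellenic Mathematical Society* **64**, 1–31.

[4] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[5] Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

[6] Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. *Annals of Applied Probability* **35**.

[7] Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

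[8] Khare, K. and Hobert, J. P. (2013). Geometric ergodicity of the Bayesian lasso. *Electronic Journal of Statistics* **7**, 2150–2163.

[9] Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society* **249**. arXiv:1408.6322.

[10] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

[11] Kozumi, H. and Kobayashi, G. (2011). Gibbs sampling methods for Bayesian quantile regression. *Journal of Statistical Computation and Simulation* **81**, 1565–1578.

[12] Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis* **5**, 369–412.

[13] Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

[14] Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

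[15] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

[16] Park, T. and Casella, G. (2008). The Bayesian lasso. *Journal of the American Statistical Association* **103**, 681–686.

[17] Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *Journal of the American Statistical Association* **108**, 1339–1349.

[18] Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

[19] Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *Journal of Computational and Graphical Statistics* **28**, 174–184.

[20] Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis* **185**, 564–603.

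[21] van Dyk, D. A. and Meng, X.-L. (2001). The art of data augmentation. *Journal of Computational and Graphical Statistics* **10**, 1–50.

[22] Zhang, R. (2026). Hit-and-run mixes as fast as the ball walk. arXiv:2608.13487.
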